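\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lin}{span}

\title{MetaPivot: Colorful Carath\'eodory and Tverberg\\
within a Factor Two using Multiple Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $d+1$ point sets in $\R^d$ that each contain the origin in their convex
hull, the colorful Carath\'eodory theorem selects one point per set so that the
origin lies in the convex hull of the selection. Whether this can be done in
polynomial time is a long-standing question. Mulzer and Stein asked if it
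becomes possible when polynomially many sets are available, or when a constant
number of points may be taken from each set. We answer both of their questions
with a deterministic polynomial-time algorithm, MetaPivot: $2d+1$ sets are
enough, and so are two points per set. As a consequence, any $n$ rational
points can be split in polynomial time into $\lceil n/(2d+2)\rceil$ parts whose
convex hulls intersect. This is half of what Tverberg's theorem guarantees,
whereas earlier polynomial-time methods lose a factor of order $d\log d$. The
algorithm adapts the controller of the online learning method MetaGrad. It
gives each vector in a basis its own learning rate, and requests new points at
an average that is tilted by these rates. We also show that the factor two
cannot be improved in the online protocol in which the algorithm operates.
\end{abstract}

\section{Introduction}

The \emph{colorful Carath\'eodory theorem} \citep{barany82} concerns finite
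sets $C_1,\ldots,C_{d+1}\subset\R^d$, called \emph{color classes}, such that
$0\in\conv(C_i)$ for every $i$. It asserts that there are points $x_i\in C_i$
with $0\in\conv\{x_1,\ldots,x_{d+1}\}$. Much of discrete geometry can be
derived from it. In particular, an efficient reduction due to
\citet{sarkaria92} yields the theorem of \citet{tverberg66}: any $n$ points in
$\R^d$ can be split into $\lceil n/(d+1)\rceil$ parts whose convex hulls have a
point in common. Every closed halfspace that contains this point meets all the
parts. The point is therefore a \emph{centerpoint}, which is the standard
generalization of the median to higher dimensions.

The known proofs do not give efficient algorithms when $d$ is large.
\citet{baranyonn97}, who raised the question of computing a colorful selection,
analyze a gradient-type method with two regimes. On normalized inputs it gets
within distance $\epsilon$ of the origin in $O(1/\epsilon^2)$ steps. If every
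$\conv(C_i)$ contains a ball of radius $\rho$ around the origin, this improves
to $O(\rho^{-2}\log(1/\epsilon))$ steps. Neither bound is polynomial, because
an exact solution requires exponentially small $\epsilon$, and $\rho$ may be
exponentially small or zero.

This led \citet{mulzerstein} to study two relaxations. If several points may be
taken from each class, they show that $\lceil\epsilon d\rceil$ points per class
can be achieved in polynomial time for any fixed $\epsilon>0$. If instead more
classes are supplied, they find a selection with one point per class from
$\Theta(d^2\log d)$ classes in time $d^{O(\log d)}$. They leave two questions
open. Can polynomial time be achieved with $O(1)$, or even $o(d)$, points per
class? And can it be achieved with one point per class from polynomially many
classes?

We answer both questions by means of an online problem. A learner repeatedly
announces a direction $w$ and receives a vector $g$ with $w^\top g\le0$, whose
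entries are integers of absolute value at most $U$. It has room to keep only a
limited number of these vectors, and it wins once it can write the origin as a
convex combination of the vectors in its possession. Our method, which we call
\emph{MetaPivot}, has the following guarantee (Theorem~\ref{thm:main}):
\begin{equation}\label{eq:guarantee}
  \text{it keeps at most $2d$ vectors, and wins within
  $O\big(d^5\log(dU)\big)$ rounds.}
\end{equation}
With $2d+1$ color classes there is always a color that the learner does not
hold, and that class can supply the next vector. In
Section~\ref{sec:consequences} we use this to compute the following objects in
deterministic polynomial time:
\begin{itemize}
\item a selection of one point per class from $2d+1$ classes;
\item a selection of at most two points per class from $d+1$ classes;
\item a Tverberg partition of $n$ points into $\lceil n/(2d+2)\rceil$ parts.
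\end{itemize}
Any improvement of the second item would solve the original problem of
\citeauthor{baranyonn97}, which we do not settle. Throughout, polynomial time
refers to the bit length of a rational input.

The obstacle to \eqref{eq:guarantee} is that the rate has to be fast without
any assumption like the ball of radius $\rho$. MetaGrad \citep{metagrad}
overcomes a similar obstacle in online convex optimization, where it attains
logarithmic regret on any fixed convex function, even one without curvature. It
runs experts whose learning rates lie on many different scales, and updates all
of them with a single gradient. This gradient is taken at an average of the
experts in which each weight is \emph{tilted}, that is, multiplied by the
learning rate. Tilting cancels the first-order effect of the update on the
potential, so only a second-order cost remains.

We apply this mechanism to the coefficients of a nonnegative combination of the
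stored vectors. Up to $d$ of the vectors form a basis, and each of these acts as
an expert whose learning rate is the reciprocal of its coefficient. A new
vector enters the combination with a small coefficient, and the experts adjust
theirs to keep the sum unchanged. Because of the tilt, the adjustment has a
cost that is quadratic in the step size, while the new vector brings a gain
that is linear in it. The result is that the total of the coefficients grows
exponentially and the combination itself stays small, which forces the origin
into the convex hull.

Finally, the number $2d$ in \eqref{eq:guarantee} is optimal up to an additive
constant. Theorem~\ref{thm:lower} shows that any learner that keeps at most
$2d-3$ vectors can be forced to play $U$ rounds, which is exponential in the
bit length of the entries.

\subsection{Related Work}

The colorful Carath\'eodory problem lies in $\mathrm{PPAD}\cap\mathrm{PLS}$
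\citep{meunier17}. For its two relaxations, the results of \citet{mulzerstein}
quoted above are the strongest we know of.

For Tverberg partitions, \citet{millersheehy} obtain
$\lceil n/(2(d+1)^2)\rceil$ parts in time $n^{O(\log d)}$, and
\citet{mulzerwerner} obtain $\lceil n/(4(d+1)^3)\rceil$ parts in time
$d^{O(\log d)}n$. Randomized polynomial-time algorithms are given by
\citet{rolnicksoberon} and \citet{harpeledzhou}. The latter reach
$\Omega(n/(d^2\log d))$ parts, which to our knowledge was the best guarantee in
polynomial time. If only a deep point is required, without a partition, then
depth $\Omega(n/d^2)$ is achievable in randomized polynomial time
\citep{clarkson96,harpeledjones}. \citet{cherapanamjeri} reaches depth
$\Omega(n/d)$ with a randomized algorithm, up to an error $\epsilon$ in the
position of the point and in time polynomial in $1/\epsilon$. Our point has
depth at least $n/(2d+2)$ with no positional error, and the partition certifies
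its depth.

Several of our ingredients come from earlier work. Tilted weights appear before
MetaGrad in prediction with expert advice \citep{gaillard14,squint}, and our
multiplicative update has the form of the Prod update of
\citet{cesabianchi07}. Drawing the next point from an unused color is the step
taken by \citet{barany82} and \citet{baranyonn97}. Exchanging a basis vector to
double a determinant is how \citet{awerbuchkleinberg} compute barycentric
spanners. Logarithmic and determinant potentials are standard in linear
programming \citep{karmarkar,dadush20}.

Closest in spirit is the cutting-plane method of \citet{vaidya96}, which
discards cuts so that only $O(d)$ remain. We expect that it can be adapted to
our protocol with a much larger constant in place of $2$, but we have not seen
it applied to colorful problems. Updates are also revoked in recent work on
online inverse optimization \citep{gupta26,sakaue26}, where the goal is to
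bound regret.

\subsection{Outline}

Section~\ref{sec:setup} defines the protocol, and
Section~\ref{sec:consequences} derives the geometric results from
\eqref{eq:guarantee}. The algorithm is presented in
Section~\ref{sec:algorithm} and analyzed in Section~\ref{sec:analysis}.
Section~\ref{sec:lower} contains the lower bound, and
Section~\ref{sec:conclusion} lists remaining questions. The reductions behind
Section~\ref{sec:consequences} are proved in the appendix.

\section{Setup}\label{sec:setup}

A \emph{certificate} for vectors $x_1,\ldots,x_n$ is a list of nonnegative
numbers $c_1,\ldots,c_n$, not all zero, with $\sum_i c_ix_i=0$. One exists if
and only if $0\in\conv\{x_1,\ldots,x_n\}$. Protocol~1 is parametrized by the
dimension $d\ge1$, an integer $U\ge2$ and a \emph{capacity} $m$.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Protocol 1: Finding a Certificate with Capacity $m$}

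The learner starts with an empty list $H$. In rounds $t=1,2,\ldots$:
\begin{enumerate}\itemsep0pt
\item The learner announces $w\in\R^d$.
\item The environment appends to $H$ a vector $g\in\Z^d$ with
      $\|g\|_\infty\le U$ and $w^\top g\le0$.
\item The learner either wins by presenting a certificate for $H$, or discards
      vectors from $H$ until at most $m$ remain.
\end{enumerate}}}
\end{center}

The environment may base its choice on the whole history, and it may repeat
vectors. We abbreviate
\[
  D=(dU)^d, \qquad L=\ln(2dU)\ge1 .
\]
If the columns of a matrix $B$ are linearly independent vectors supplied by the
environment, then integrality and Hadamard's inequality give
\begin{equation}\label{eq:gram}
  1\le\sqrt{\det(B^\top B)}\le D .
\end{equation}
Empty products and empty determinants are equal to $1$.

\section{Geometric Consequences}\label{sec:consequences}

Before describing the algorithm, we show what \eqref{eq:guarantee} implies. All
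algorithms in this section are deterministic and run in time polynomial in the
bit length of the input, with the dimension being part of the input. The
theorems are proved in Appendix~\ref{app:reductions}.

\subsection{Colorful Selections}

\begin{theorem}\label{thm:colorful}
Given finite sets $C_1,\ldots,C_{2d+1}\subset\Q^d$ with $0\in\conv(C_i)$ for
all $i$, one can compute in polynomial time points $x_i\in C_i$ and a
certificate for $x_1,\ldots,x_{2d+1}$.
\end{theorem}

This answers the second question of \citeauthor{mulzerstein}. The first follows
by listing each of $C_1,\ldots,C_d$ twice and $C_{d+1}$ once:

\begin{corollary}\label{cor:two}
Given finite sets $C_1,\ldots,C_{d+1}\subset\Q^d$ with $0\in\conv(C_i)$ for all
$i$, one can select in polynomial time at most two points from each $C_i$ such
that the convex hull of the selected points contains the origin.
\end{corollary}

The colorful Carath\'eodory theorem has an extension in which the colors are
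replaced by a matroid \citep{kalaimeshulam,holmsen}. It becomes algorithmic at
the same price, namely that $d$ is replaced by $2d$ in the hypothesis:

\begin{theorem}\label{thm:matroid}
Let $X$ be a finite indexed family of points in $\Q^d$, and let a matroid on
$X$ be given by an independence oracle. Suppose that $0\in\conv(X\setminus F)$
for every flat $F$ of rank at most $2d$. Then an independent set, together with
a certificate for it, can be computed in polynomial time.
\end{theorem}

\subsection{Tverberg Partitions and Centerpoints}

Tverberg's theorem provides $r$ parts as soon as $n\ge(r-1)(d+1)+1$, and this
number of points is necessary in general. Doubling the leading term makes the
problem tractable:

\begin{theorem}\label{thm:tverberg}
Given $x_1,\ldots,x_n\in\Q^d$ and an integer $r\ge1$ with
\[
  n\ge2(r-1)(d+1)+1,
\]
one can compute in polynomial time a partition $I_1,\ldots,I_r$ of
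$\{1,\ldots,n\}$ and a point $q$, together with convex coefficients showing
that $q\in\conv\{x_i:i\in I_l\}$ for every $l$.
\end{theorem}

The condition holds for $r=\lceil n/(2d+2)\rceil$. A closed halfspace that
contains $q$ must contain a point from each part, so we obtain:

\begin{corollary}\label{cor:center}
Given $n$ points in $\Q^d$, one can compute in polynomial time a point $q$ such
that every closed halfspace containing $q$ contains at least
$\lceil n/(2d+2)\rceil$ of them.
\end{corollary}

Another useful case is $r=f+1$. From $2f(d+1)+1$ points we then get a point
that stays in the convex hull whichever $f$ points are deleted. Finding such a
point is the geometric step in Byzantine vector consensus \citep{vaidyagarg}.

\section{The MetaPivot Algorithm}\label{sec:algorithm}

MetaPivot is shown in Algorithm~\ref{alg:main}. It divides the stored vectors
into two groups, and gives every vector a positive coefficient. The
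\emph{basis} consists of linearly independent vectors $b_1,\ldots,b_k$ with
coefficients $\lambda_1,\ldots,\lambda_k$; we write $B$ for the matrix with
these columns. The \emph{reserve} consists of nonzero vectors $s_i\in\lin(B)$
with coefficients $\mu_i$. The \emph{residual} and the \emph{total coefficient}
are
\[
  z=\sum_j\lambda_jb_j+\sum_i\mu_is_i,
  \qquad
  \Lambda=\sum_j\lambda_j+\sum_i\mu_i .
\]
Since $z/\Lambda$ is a convex combination of stored vectors, the aim is to make
$\Lambda$ large while $z$ stays small. The algorithm uses two constants:
\[
  \kappa=\frac1{8d},\qquad h=\frac1{16d^2}.
\]

\begin{algorithm}[t]
\caption{MetaPivot}\label{alg:main}
\begin{algorithmic}[1]
\State Start with an empty basis and an empty reserve
\For{$t=1,2,\ldots$}
  \State Announce the tilted average $w$ from \eqref{eq:tilt}, or $w=0$ if the
         basis is empty
  \State Receive $g$. If $g=0$, stop with the trivial certificate
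  \If{$g\notin\lin(B)$}
    \State \emph{Extend:} add $g$ to the basis with coefficient $1$
  \Else
    \State \emph{Update:} apply \eqref{eq:update}, and add $g$ to the reserve
           with coefficient $\alpha$
    \State \emph{Prune:} if the reserve has $d+1$ vectors, eliminate within it
           at prices $\|s_i\|$
  \EndIf
  \State \emph{Round:} round all coefficients up to integers
  \If{$\Lambda>dD\|z\|_\infty$}\label{line:test}
    \State Eliminate among all stored vectors at unit prices until a
           certificate appears\label{line:finish}
  \EndIf
  \While{$\mu_i\eta_j|w_j^\top s_i|>2$ for some $i,j$}
    \State \emph{Swap:} exchange $(b_j,\lambda_j)$ and $(s_i,\mu_i)$
  \EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Controller}

There is one expert for each basis vector. The \emph{prediction} $w_j$ of
expert $j$ is the $j$-th column of $B(B^\top B)^{-1}$, and its \emph{learning
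rate} is $\eta_j=1/\lambda_j$. Every $x\in\lin(B)$ can then be written as
\begin{equation}\label{eq:coordinates}
  x=\sum_j(\eta_jw_j^\top x)\,\lambda_jb_j ,
\end{equation}
and we measure it by its largest coordinate in this expansion:
\[
  \|x\|=\max_j\ \eta_j|w_j^\top x| .
\]
These quantities always refer to the current basis and coefficients. For each
reserve vector $s_i$, let $j(i)$ be an index that attains the maximum in
$\|s_i\|$. The \emph{mass} of the reserve, the share of expert $j$ in it, and
the \emph{weight} of expert $j$ are
\[
  M=\sum_i\mu_i\|s_i\|,\qquad
  M_j=\sum_{i:\,j(i)=j}\mu_i\|s_i\|,\qquad
  p_j=1-\kappa M_j .
\]
We will see that $p_j\in[3/4,1]$ at the start of every round. The controller
announces
\begin{equation}\label{eq:tilt}
  w=\frac{\sum_jp_j\eta_jw_j}{\sum_jp_j\eta_j},
\end{equation}
which is the tilted average used by MetaGrad, with a different choice of the
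weights $p_j$. If the reply $g$ is a nonzero vector in $\lin(B)$, it is used to
update all experts simultaneously:
\begin{equation}\label{eq:update}
  \alpha=\frac h{\|g\|},\qquad
  \delta_j=\alpha\eta_jw_j^\top g,\qquad
  \lambda_j\leftarrow\lambda_j(1-\delta_j).
\end{equation}
Since $\max_j|\delta_j|=h<1$, the coefficients stay positive. By
\eqref{eq:coordinates}, the update subtracts exactly $\alpha g$ from the
residual, which is restored when $g$ joins the reserve with coefficient
$\alpha$.

\subsection{Managing the Experts and the Reserve}

To stay within capacity we use the elimination step from the proof of
Carath\'eodory's theorem. It applies to linearly dependent vectors $x_i$ with
coefficients $a_i>0$ and \emph{prices} $\pi_i>0$. To \emph{eliminate}, compute
$c\ne0$ with $\sum_ic_ix_i=0$, and choose its sign so that
$\sum_i\pi_ic_i\ge0$. If no entry of $c$ is negative, then $c$ is a certificate
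and the algorithm stops. Otherwise, replace $a$ by $a+\tau c$ for
$\tau=\min_{i:c_i<0}a_i/|c_i|$, and discard the vectors whose coefficient has
become zero. In that case
\begin{equation}\label{eq:eliminate}
  \text{a vector is discarded,}\quad
  \sum_ia_ix_i\text{ is unchanged,}\quad
  \sum_i\pi_ia_i\text{ does not decrease.}
\end{equation}

Pruning thus concentrates the mass of the reserve on at most $d$ vectors. Once
one of them carries mass greater than $2$, it takes over the role of an expert
in a swap, and the vector it replaces moves to the reserve. Rounding serves
only to keep the numbers short.

\section{Analysis}\label{sec:analysis}

We measure progress by the volume spanned by the scaled basis vectors, together
with the mass of the reserve:
\[
  V=\sqrt{\det(B^\top B)}\,\prod_j\lambda_j,
  \qquad
  \Phi=\ln V+\min\{\kappa M,\tfrac12\}.
\]
Initially $\Phi=0$. We first show that the controller increases $\Phi$, then
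that the other steps preserve this progress, and finally that $\Phi$ cannot
become large unless the algorithm stops.

\begin{definition}
A state is \emph{regular} if the reserve has at most $d$ vectors, all
coefficients are positive integers, and $\mu_i\|s_i\|\le2$ for all $i$.
\end{definition}

Every round starts in a regular state. Indeed, the three properties are
established by pruning, rounding and swapping, respectively, and the later
steps preserve the earlier properties. In a regular state at most $2d$ vectors
are stored and $M\le2d$, so that $p_j\in[3/4,1]$.

\subsection{Controller}

\begin{lemma}[Controller Progress]\label{lem:controller}
An update from a regular state increases $\Phi$ by at least $1/(300d^3)$.
\end{lemma}

\begin{proof}
We mark quantities after the update with a prime. By \eqref{eq:tilt},
\eqref{eq:update} and the promise $w^\top g\le0$,
\begin{equation}\label{eq:cancel}
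  \sum_jp_j\delta_j=\alpha\Big(\sum_jp_j\eta_j\Big)w^\top g\le0 .
\end{equation}
We have $|\delta_j|\le h\le1/16$. The inequality
$\ln(1-\delta)\ge-\delta-\delta^2$, valid for $\delta\le1/2$, therefore gives
\begin{equation}\label{eq:volume}
  \ln V'-\ln V=\sum_j\ln(1-\delta_j)
  \ge-\sum_j(\delta_j+\delta_j^2)
  \ge-\sum_j\delta_j-dh^2 .
\end{equation}

The predictions $w_j$ do not change, and $\eta_j'=\eta_j/(1-\delta_j)$. For an
old reserve vector we bound the new maximum from below by its term $j(i)$:
\[
  \|s_i\|'\ge\frac{\|s_i\|}{1-\delta_{j(i)}}\ge(1+\delta_{j(i)})\|s_i\| .
\]
The new reserve vector contributes
$\alpha\|g\|'=\max_j|\delta_j|/(1-\delta_j)\ge h/(1+h)$. Hence
\begin{equation}\label{eq:mass}
  M'-M\ge\sum_jM_j\delta_j+\frac h{1+h}.
\end{equation}
In the other direction, $M'\le(M+h)/(1-h)\le3d$. Both $\kappa M$ and
$\kappa M'$ are thus below $1/2$, so the truncation in $\Phi$ is inactive.
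Adding $\kappa$ times \eqref{eq:mass} to \eqref{eq:volume}, and recalling that
$p_j=1-\kappa M_j$, we find
\[
  \Phi'-\Phi\ge-\sum_jp_j\delta_j+\frac{\kappa h}{1+h}-dh^2
  \ge\frac1{136d^3}-\frac1{256d^3}\ge\frac1{300d^3},
\]
where the second inequality uses \eqref{eq:cancel} and $1+h\le17/16$.
\end{proof}

The terms $\delta_j+\delta_j^2$ in \eqref{eq:volume} play the role of
MetaGrad's surrogate losses. The tilt enters in \eqref{eq:cancel}. Without it
we would only control $\sum_jp_j\delta_j/\eta_j$, which is of no use when the
learning rates differ by exponentially large factors.

\subsection{Experts and Reserve}

\begin{lemma}[Maintenance]\label{lem:maintenance}
Pruning (when it does not produce a certificate) and rounding do not decrease
$\Phi$. A swap increases $\Phi$ by at least $1/6$. An extension decreases
$\Phi$ by at most $\ln D$, and there are at most $d$ extensions.
\end{lemma}

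\begin{proof}
Pruning leaves $V$ and the norm unchanged. By \eqref{eq:eliminate} with prices
$\|s_i\|$, it does not decrease $M$.

For rounding, let $\theta=\max_j\lceil\lambda_j\rceil/\lambda_j\ge1$. Then
$V'\ge\theta V$. No learning rate shrinks by more than a factor $\theta$ and no
$\mu_i$ decreases, so $M'\ge M/\theta$. With $y=\min\{\kappa M,1/2\}$ it follows
that $\min\{\kappa M',1/2\}\ge y/\theta$, and
\[
  \Phi'-\Phi\ge\ln\theta-y\,(1-1/\theta)\ge0,
\]
because $\ln\theta\ge1-1/\theta$.

A swap replaces $\lambda_jb_j$ by $\mu_is_i$. By \eqref{eq:coordinates}, the
coordinate of $\mu_is_i$ along $\lambda_jb_j$ is $\mu_i\eta_jw_j^\top s_i$,
which exceeds $2$ in absolute value. The new basis therefore has the same span,
and $V'>2V$. The second term of $\Phi$ lies in $[0,1/2]$, so
$\Phi'-\Phi\ge\ln2-1/2\ge1/6$.

An extension gives each reserve vector one new coordinate, which is zero, and
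leaves its other coordinates unchanged. Hence $M'=M$. The new coefficient is
$1$, so \eqref{eq:gram} gives $V'\ge V/D$. Each extension raises the dimension
of $\lin(B)$, and none of the other steps changes this span.
\end{proof}

\begin{lemma}[Stopping]\label{lem:stop}
If $\Lambda>dD\|z\|_\infty$, then line~\ref{line:finish} finds a certificate
after at most $2d$ eliminations.
\end{lemma}

\begin{proof}
At most $2d$ vectors are stored at this point. By \eqref{eq:eliminate} with
unit prices, every unsuccessful elimination discards a vector, preserves $z$
and does not decrease the total coefficient. If no certificate appears, we
therefore arrive at a representation $z=\sum_{i=1}^na_ix_i$ with
$\sum_ia_i\ge\Lambda$ in which the $x_i$ are linearly independent, so
$1\le n\le d$. Choose $n$ coordinates on which the $x_i$ form a nonsingular
matrix. Its determinant is a nonzero integer, so Cramer's rule and Hadamard's
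inequality give
\[
  a_i\le(\sqrt d\,U)^{n-1}\sqrt d\,\|z\|_\infty\le D\|z\|_\infty .
\]
Summing over $i$ yields $\Lambda\le dD\|z\|_\infty$, a contradiction.
\end{proof}

\subsection{Composition}

\begin{theorem}[MetaPivot Guarantee]\label{thm:main}
Against any environment, MetaPivot wins Protocol~1 with capacity $2d$ within
\[
  6600\,d^5\ln(2dU)+1
\]
rounds. It performs $O(d^8\ln(2dU))$ arithmetic operations in total, on
rational numbers whose bit length is polynomial in $d$ and $\ln U$.
\end{theorem}

\begin{proof}
The capacity is respected because every round starts in a regular state.
Updates, pruning and swaps leave $z$ unchanged. In a round with an extension,
$z$ changes by $g$ and rounding has no effect. In any other round, at most $2d$
coefficients are each rounded up by less than $1$. Throughout round $t$ we
therefore have $\|z\|_\infty\le2dUt$.

Suppose the algorithm reaches line~\ref{line:test} in round $t$ and the test
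fails. By Lemma~\ref{lem:stop}, this is the case in every round in which it
does not win. Then
\begin{equation}\label{eq:total}
  1\le\Lambda\le2d^2UDt ,
\end{equation}
and this remains true during the swaps that follow, since they do not change
$\Lambda$. Consider any moment in this swap loop, and let $N$ be the total
number of swaps so far. At least $t-d$ updates have taken place. Bounding
$\Phi$ from below by Lemmas~\ref{lem:controller} and~\ref{lem:maintenance}, and
from above by \eqref{eq:gram} and \eqref{eq:total}, we get
\[
  \frac{t-d}{300d^3}+\frac N6-d\ln D
  \;\le\;\Phi\;\le\;
  \frac12+\ln D+d\ln(2d^2UDt).
\]
Since $\ln D\le dL$, $\ln(2d^2U)\le2L$ and $L\ge1$, this implies
\[
  \frac t{300d^3}+\frac N6\le6d^2L+d\ln t .
\]
Now use $\ln t\le t/a+\ln a$ with $a=600d^4$, for which
$\ln a\le5\ln(4d)\le5L$. It follows that
\[
  \frac t{600d^3}+\frac N6\le11d^2L .
\]
Thus there are at most $66d^2L$ swaps altogether, so every swap loop ends, and
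there are at most $6600d^5L$ rounds in which the algorithm does not win.

Each swap, and each round apart from its swaps and line~\ref{line:finish},
takes $O(d^3)$ operations by Gaussian elimination. Line~\ref{line:finish} is
executed at most once and takes $O(d^4)$ operations. This gives the stated
total.

It remains to bound the bit lengths. By \eqref{eq:total}, the coefficients at
the start of each round and each swap are integers of $O(dL)$ bits. The numbers
computed from them, up to the next rounding, arise from a constant number of
matrix and vector operations in dimension $O(d)$, so they have polynomial
length. In line~\ref{line:finish} we may take each $c$ to be an integer vector
whose nonzero entries are subdeterminants of the stored vectors, up to sign.
If the coefficients are kept over a common denominator, then each of the at
most $2d$ eliminations adds $O(dL)$ bits to the numerators and the denominator.
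\end{proof}

\section{The Factor Two is Necessary in the Protocol}\label{sec:lower}

Slightly below capacity $2d$, the dependence on $U$ changes from logarithmic to
at least linear. The reason is that the environment can run $d-1$ binary
searches at once, and the learner needs two vectors to record each interval.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $m\le2d-3$. There is an environment for Protocol~1 against
which no learner with capacity $m$ wins in fewer than $U$ rounds.
\end{theorem}

\begin{proof}
Let $e_1,\ldots,e_d$ be the standard basis. The environment maintains a vector
$u=(u_1,\ldots,u_{d-1},1)$ with $u_j\in\Z+\frac12$, starting from
$u_j=\frac12$. It will ensure that $u^\top x>0$ for all $x\in H$, which rules
out a certificate. Each reply is either $e_d$, a \emph{lower bound} $e_j-ae_d$
on a coordinate $j<d$, or an \emph{upper bound} $ae_d-e_j$ on such a
coordinate.

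Suppose the learner announces $w$. If $w^\top e_d\le0$, the environment replies
$e_d$. Otherwise it picks a coordinate $j<d$ on which $H$ contains at most one
bound. Such a coordinate exists because $m<2(d-1)$. Let
$v=w^\top e_j/w^\top e_d$. If $|v-u_j|<\frac12$, the environment first changes
$u_j$: it adds $1$ if $H$ contains no upper bound on $j$, and otherwise it
subtracts $1$, in which case $H$ contains no lower bound on $j$. This does not
decrease $u^\top x$ for any $x\in H$. Now $|v-u_j|\ge\frac12$, and the
environment replies
\[
  g=\begin{cases}
    e_j-(u_j-\frac12)e_d & \text{if } v\le u_j-\frac12,\\[2pt]
    (u_j+\frac12)e_d-e_j & \text{if } v\ge u_j+\frac12.
  \end{cases}
\]
In both cases $g\in\Z^d$, $w^\top g\le0$ and $u^\top g=\frac12$. In round $t$
we have $|u_j|\le t+\frac12$, so $\|g\|_\infty\le t+1$. The replies are
therefore valid in all rounds $t\le U-1$.
\end{proof}

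This environment need not be consistent with any fixed color classes.
Theorem~\ref{thm:lower} therefore limits methods that work for the general
protocol, and is not a hardness result for the offline problem.

\section{Conclusion and Possible Extensions}\label{sec:conclusion}

We have shown that the theorems of B\'ar\'any and Tverberg can be made
algorithmic in polynomial time at the cost of a factor two. The two halves of
the memory have different tasks: the basis absorbs each new vector, and the
reserve accumulates the gain. MetaGrad's tilted average makes the cost of
absorption second-order, however badly the input is scaled.

The main remaining question is whether $d+1$ color classes suffice in
polynomial time. Already $(2-\epsilon)d$ classes would be of interest. By
Theorem~\ref{thm:lower}, such a result has to use more about an unused class
than its ability to answer a single direction. The exact threshold in
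Protocol~1 is also undetermined, since our results do not cover the capacities
$2d-2$ and $2d-1$.

Finally, our number of arithmetic operations depends on the bit length of the
input, and we have not tried to optimize its exponent. A strongly polynomial
algorithm for Tverberg partitions with $\Omega(n/d)$ parts would be a natural
next step.

\appendix

\section{Proofs for Section~\ref{sec:consequences}}\label{app:reductions}

\begin{proof}[Proof of Theorem~\ref{thm:colorful}]
Multiply every point by the product of the denominators of its coordinates.
This produces integer points, with $\ln U$ bounded by a polynomial in the input
length. Certificates for the scaled and the original points correspond to each
other by rescaling the coefficients.

Run MetaPivot and play the part of the environment, labeling each reply with
its class. At the start of a round at most $2d$ vectors are stored, so some
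class $C_i$ is not represented among them. Because $0\in\conv(C_i)$, this class
contains a point $g$ with $w^\top g\le0$, which we find by inspection and
return. By induction, the vectors in $H$ always carry distinct labels.
Theorem~\ref{thm:main} yields a certificate for them in polynomial time. From
each class that is not represented, add an arbitrary point with coefficient
zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
Proceed in the same way, maintaining that $H$ is independent. At the start of a
round, the closure $F$ of $H$ is a flat of rank at most $2d$, which can be
computed with the oracle. By assumption, some $g\in X\setminus F$ satisfies
$w^\top g\le0$, and adding it keeps $H$ independent. Discarding vectors also
preserves independence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tverberg}]
The case $r=1$ is trivial. For $r\ge2$ we use the reduction of
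\citet{sarkaria92}, in the form given by \citet{baranyonn97}. Let
$v_1,\ldots,v_{r-1}$ be the standard basis of $\R^{r-1}$, and let
$v_r=-(v_1+\cdots+v_{r-1})$. Put $y_i=(x_i,1)\in\Q^{d+1}$ and
$d'=(r-1)(d+1)$, so that $2d'+1\le n$. For $i\le2d'+1$, define the class
\[
  C_i=\{y_iv_l^\top:l=1,\ldots,r\}\subset\Q^{(d+1)\times(r-1)}\cong\Q^{d'} .
\]
Its elements sum to zero, so $0\in\conv(C_i)$. Theorem~\ref{thm:colorful} in
dimension $d'$ provides indices $l(i)$ and coefficients $c_i\ge0$, normalized
to sum to one, with $\sum_ic_iy_iv_{l(i)}^\top=0$.

Let $I_l=\{i:l(i)=l\}$ and $\bar y_l=\sum_{i\in I_l}c_iy_i$. Then
$\sum_l\bar y_lv_l^\top=0$, and the $l$-th column of this equation reads
$\bar y_l=\bar y_r$. So all the $\bar y_l$ are equal. Their last coordinates sum
to one, which gives $\sum_{i\in I_l}c_i=1/r$ for every $l$. Consequently
\[
  q=\sum_{i\in I_l}rc_ix_i
\]
is a convex combination whose value does not depend on $l$. Any indices
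$i>2d'+1$ may be added to $I_1$ with coefficient zero.
\end{proof}

\end{document}
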